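# Three Inequalities Can Be Hard to Teach: Best-Case Nearest Neighbor Learning Inside the Unit Cube

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A helpful teacher can convey a convex polytope with $n$ facets to the nearest-neighbor algorithm using $n+1$ examples, provided the examples may lie anywhere in space. We study exact learning under Euclidean distance when the examples must be legal feature vectors, that is, points of $[0,1]^d$. A convex concept defined by two linear inequalities never needs more than four such examples. For every $d\ge150$, we construct a convex concept defined by three linear inequalities that needs more than $2^{2^{\lfloor d/2\rfloor-75}}$ of them. Its coefficients are rational numbers of $2^{O(d)}$ bits. Finitely many legal examples suffice for this concept, as do four unrestricted ones. The construction also gives a doubly exponential lower bound for three disjoint convex classes when the stored examples must belong to the classes.**

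*Keywords*— **machine teaching, nearest-neighbor, convex concepts, lower bounds.**

## I. Introduction

Salzberg, Delcher, Heath, and Kasif [1] asked how few examples the nearest-neighbor (NN) algorithm needs when a teacher who knows the concept selects them. In their results, convexity separates easy concepts from hard ones. Non-convex rectilinear polytopes can require exponentially many examples in the dimension. A convex polytope with $n$ facets requires only $n+1$ in any dimension: one interior point and its mirror image in each facet.

Suppose, however, that a user is training an image classifier whose features are pixel intensities between 0 and 1. The concept is "the image passes these three linear tests." The user picks an acceptable image and computes its three mirror images. If one of them has a negative intensity, it is not an image and cannot be shown to the system. The same difficulty can arise whenever features have a fixed range. One might expect that a few additional examples near the limits of the range would repair it.

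We examine that expectation through three questions:

- Is a convex concept with few facets still easy to teach if the examples must lie in the unit cube?
- If not, how many facets does it take to make a hard concept?
- How large can the sample complexity become?

We show that two inequalities require at most four examples in every dimension, while three can require a number that is doubly exponential in the dimension. The lower bound is for exact learning with Euclidean distance, and its coefficients have exponentially many bits. It shows that the $n+1$ bound has no extension to legal examples that depends only on $n$, or even one of the form $2^{\mathrm{poly}(n,d)}$.

## II. The best-case model with legal examples

The **feature domain** is $X=[0,1]^d$. A **convex concept** is given by nonconstant affine functions $\ell_1,\dots,\ell_n$. We write
$$P=\{x:\ell_i(x)\ge0\text{ for all }i\},\qquad H_i=\{x:\ell_i(x)=0\},\qquad F_i=P\cap X\cap H_i,$$
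and we always assume that $P\cap X$ has nonempty interior. A point is *positive* if every $\ell_i$ is positive there, and *negative* if some $\ell_i$ is negative there. Boundary points of $P$ are not tested.

An *example* is a labelled point. It is **legal** if it lies in $X$. A nonempty finite set of examples at distinct locations **teaches** the concept if, for every positive or negative $x\in X$, all examples nearest to $x$ carry the label of $x$. Distance is Euclidean throughout.

Our lower bounds use only the weaker requirement that *some* nearest example carries the correct label. They therefore hold under every rule for breaking ties.

## III. Nearest neighbors and mirror images

Let $p^{(i)}$ denote the mirror image of $p$ in $H_i$. We first recall the construction of [1].

*Observation 1:* If $p$ is positive, then the positive example $p$ and the negative examples $p^{(1)},\dots,p^{(n)}$ teach the concept.

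Indeed, $x$ is nearer to $p$ than to $p^{(i)}$ exactly when $\ell_i(x)>0$. Conversely, no teacher can avoid mirror images.

*Observation 2:* Suppose a set of examples teaches the concept. Let $E_i$ be the set of interior points of $X$ at which $\ell_i=0$ and all other $\ell_j$ are positive. Every point in the closure of $E_i$ has two nearest examples that are distinct mirror images in $H_i$.

*Proof:* First let $x\in E_i$ lie on no perpendicular bisector of two examples, except possibly $H_i$ itself. Approaching $x$ from the two sides of $H_i$ shows that $x$ has nearest examples of both labels. Their bisector passes through $x$, so it is $H_i$. Such points $x$ are dense in $E_i$. Since there are finitely many pairs of examples, the conclusion passes to the closure. ■

### A. Related work

The reflection construction underlies lower bounds on the VC dimension of NN rules [2], [3] and NN representations of threshold circuits [4]. For planar subdivisions, Heath and Kasif [5] proved that minimizing the number of examples is NP-hard, and Bishop [6] showed that $O(n^{2.5})$ examples suffice for $n$ vertices. These results place no restriction on where the examples lie.

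The closest earlier results concern Boolean functions. Hajnal, Liu, and Turán [7] showed that a threshold function, which needs two real examples, may need exponentially many if they must be *vertices* of the cube. DiCicco, Podolskii, and Reichman [8] and Anthony [3] give further bounds in that setting, where the number of examples is at most $2^d$. Our teacher may use the whole solid cube, so a single inequality costs only two examples. We know of no earlier lower bound beyond $n+1$ for convex concepts in this setting.

We borrow three ideas. The fact that thin parts of an object force examples to line up is the basis of the rectilinear lower bound in [1], whose construction is credited there to Goodrich. Doubly exponential growth under repeated elimination of variables is familiar from real quantifier elimination [9], [10]. Our task is to obtain such growth from only three inequalities. Finally, our finiteness proof uses the reflection method of Motzkin and Schoenberg [11].

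## IV. Learning convex concepts from legal examples

### A. Two inequalities

A hyperplane that meets the interior of $X$ is taught by a mirror pair placed near one of its points in that interior. A second inequality adds little to the cost.

*Theorem 1:* In every dimension, four legal examples suffice for every convex concept defined by two inequalities. Some such concepts require four.

*Proof:* For the lower bound, take $1/10\le x_1\le9/10$. By Observation 2, each boundary needs a mirror pair. A legal pair for the first has $x_1\le1/5$, and a legal pair for the second has $x_1\ge4/5$. The pairs are therefore disjoint.

For the upper bound, we may assume that neither inequality is redundant on $X$ and that both gradients are unit vectors. Let $R=H_1\cap H_2$. If $R$ meets the interior of $X$, apply Observation 1 to a positive point close to a point of $R\cap\operatorname{int}X$.

Assume, then, that $R$ misses $\operatorname{int}X$. A segment from an interior point of $P\cap X$ to a point of $X$ violating only the first inequality crosses $H_1$ in $\operatorname{int}X$, at a point where $\ell_2>0$. Hence $\ell_2>0$ on the whole convex set $H_1\cap\operatorname{int}X$. This set is the relative interior of $F_1$, and $F_1=H_1\cap X$. The same holds with the indices exchanged.

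Let $V_i$ be the nonempty set of vertices of $F_i$ outside $R$. We seek points $y_i$ in the relative interior of $F_i$ such that the affine function
$$\mu(x)=|x-y_2|^2-|x-y_1|^2$$
is positive on $V_1$, negative on $V_2$, and zero on $R\cap X$. If $R\cap X$ is empty, take a closest pair of points of $F_1$ and $F_2$ and move them slightly into the relative interiors.

Otherwise, put the origin in the relative interior of $R\cap X$, and let $\Lambda$ be the linear span of that set. Over $u\in\Lambda$ and coefficients $\lambda_v>0$, minimize
$$\frac12|y_1-y_2|^2-\sum_{i=1}^2\frac1{|V_i|}\sum_{v\in V_i}\log\lambda_v,$$
where
$$y_1=\sum_{v\in V_1}\lambda_vv,\qquad y_2=u+\sum_{v\in V_2}\lambda_vv.$$
The quantity $(\ell_2-\ell_1)(y_1-y_2)$ is at least a positive constant times $\sum_v\lambda_v$. Hence so is $|y_1-y_2|$, the sublevel sets are compact, and a minimum exists.

At the minimum, $y_1-y_2$ is orthogonal to $\Lambda$. Its inner product with $v$ is $1/(|V_1|\lambda_v)$ for $v\in V_1$ and $-1/(|V_2|\lambda_v)$ for $v\in V_2$. It follows that $\langle y_1-y_2,y_1+y_2\rangle=1-1=0$. Thus $\mu(x)=2\langle x,y_1-y_2\rangle$, which has the required signs. Multiply both $y_i$ by a small positive number. The signs are preserved, and each $y_i$ becomes a convex combination of all vertices of $F_i$ with positive weights, so it lies in the relative interior.

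Now use the positive examples $p_i=y_i+\kappa\nabla\ell_i$ and the negative examples $q_i=y_i-\kappa\nabla\ell_i$. For small $\kappa>0$ they are legal and correctly labelled. Checking vertices shows that, for small $\kappa$, the function
$$\nu(x)=|x-p_2|^2-|x-p_1|^2=\mu(x)+2\kappa(\ell_1(x)-\ell_2(x))$$
is nonnegative on $F_1$ and nonpositive on $F_2$.

A positive point is strictly nearer to $p_i$ than to $q_i$ for both $i$, so it is classified correctly. If $x\in X$ and $\ell_1(x)<0$, the open segment from $y_2$ to $x$ crosses $F_1$. Since $\nu(y_2)\le0$, we get $\nu(x)\ge0$. Thus $q_1$ is strictly nearer to $x$ than either positive example. The case $\ell_2(x)<0$ is symmetric. ■

### B. Finitely many examples suffice

We next show that legal teaching sets exist under a mild condition, which our hard concept will satisfy. The main tool is a form of the Motzkin–Schoenberg theorem [11].

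*Observation 3:* Suppose a finite system of linear inequalities has a solution set with nonempty interior. There is no infinite sequence of points in which each is obtained from its predecessor by reflection in the hyperplane of an inequality that the predecessor violates.

*Proof:* Let the solution set contain a ball with center $c$ and radius $r$. A step of length $s$ lowers the squared distance to $c$ by at least $2sr$. An infinite sequence would therefore have finite length and a limit $p$. Every hyperplane used infinitely often contains $p$. Thus the distance to $p$ is eventually constant, and hence zero. This is impossible, since every step has positive length. ■

*Theorem 2:* Suppose every nonempty intersection of some of the $F_i$ meets the interior of $X$. Then a finite set of legal examples teaches the concept.

*Proof:* Put $Q=P\cap X$ and $A_i=\{p\in Q:p^{(i)}\in X\}$. Each $A_i$ is a polytope containing $F_i$. Fix a finite system of inequalities for it.

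For $o\in Q$, let $I(o)=\{i:o\in H_i\}$. The polytopes $A_i$ with $i\in I(o)$ have a common interior point. Indeed, by hypothesis the corresponding $F_i$ share a point of $\operatorname{int}X$, and all nearby points of $Q$ belong to these $A_i$.

Choose $r(o)>0$ so that the ball of radius $2r(o)$ about $o$ misses every $H_i$ with $i\notin I(o)$. Cover $Q$ by finitely many open balls with centers $o$ and radii $r(o)$, and let $r$ be the least of these radii. Choose a finite set $T_0\subset\operatorname{int}Q$ such that every point of $Q$ is at distance less than $r$ from $T_0$. By avoiding countably many hyperplanes, we can ensure that no finite sequence of reflections in the defining hyperplanes of the $A_i$ takes a point of $T_0$ onto any $H_j$.

Assign each point of $T_0$ to a covering ball that contains it, with center $o$, and grow a tree from that point. A node $p$ receives one child for each $i\in I(o)$ with $p\notin A_i$. The child is found by reflecting $p$ in violated inequalities of $A_i$ until it lands in $A_i$.

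By Observation 3, each such computation stops, and no branch of the tree is infinite. The tree is therefore finite. A child made for $A_i$ is at least as near as its parent to every point of $A_i$, including $o$. In particular, the tree stays in its assigned ball.

Let $T$ be the set of nodes of all the trees. They are all positive points. If $p\in T$ is nearest to a point $y\in F_i$, then $|p-y|<r$, so $i\in I(o)$ for the ball assigned to its tree. Either $p$ or one of its children is then a nearest member of $T$ to $y$ that lies in $A_i$.

Use $T$ as the positive examples, and the points $p^{(i)}$ with $p\in T\cap A_i$ as the negative examples. All are legal. A positive point is strictly nearer to $p$ than to $p^{(i)}$, so it is classified correctly.

Let $x\in X$ be negative, and let $p$ be a nearest member of $T$. The segment from $p$ to $x$ leaves $P$ at a point $y\in F_i$, for some $i$ with $\ell_i(x)<0$. Since $y\ne x$, the point $p$ is the *unique* member of $T$ nearest to $y$. Hence $p\in A_i$, and the negative example $p^{(i)}$ is strictly nearer to $x$ than every member of $T$. ■

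### C. Many intervals from three regions

The lower bound rests on two lemmas. The first produces doubly exponentially many disjoint intervals by repeatedly projecting and intersecting three convex sets. The second forces the teacher to spend an example on each interval.

Fix $k\ge146$, and put
$$\tau=\lfloor k/2\rfloor-73,\qquad M=18\cdot2^{2^\tau}.$$
We will choose *slopes* $a_1,\dots,a_k\in[-4/5,4/5]$. For $0\le j\le k$, let $B_j=[-1,1]\times[0,10]^j$, and map $w=(w_0,\dots,w_j)$ to the planar point
$$\pi_j(w)=(\xi,h)=\Big(w_0+\sum_{i=1}^ja_iw_i,\ \sum_{i=1}^jw_i\Big).$$
Define
$$g_1=1-h-\xi,\qquad g_2=1-h+\xi,\qquad g_3=h-2.$$
For $w\in\mathbb R^{k+1}$ we abbreviate $g_i(\pi_k(w))$ to $g_i(w)$. Two facts will be used repeatedly.

**(a)** The three $g_i$ are never all nonnegative, because $g_1+g_2+2g_3=-2$.

**(b)** If $w\in[-1,1]\times[0,\infty)^j$ and $g_1$ or $g_2$ is nonnegative at $\pi_j(w)$, then $w\in B_j$. Indeed, one of the sums $\sum_{i\ge1}(1\pm a_i)w_i$ is then at most 2, and all its coefficients are at least $1/5$.

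The three *basic functions* on $B_k$ are
$$f_{12}=\min(g_1,g_2),\qquad f_{13}=\min(g_1,g_3),\qquad f_{23}=\min(g_2,g_3).$$
Let $\Phi_k$ be their closure under pointwise minimum. For $j\ge1$ and $\varphi\in\Phi_j$, define
$$\varphi^\downarrow(w)=\max_{0\le t\le10}\varphi(w,t)\qquad(w\in B_{j-1}).$$
Let $\Phi_{j-1}$ be the closure of $\{\varphi^\downarrow:\varphi\in\Phi_j\}$ under pointwise minimum.

Both operations preserve concavity and Lipschitz bounds in the maximum norm. Thus every member of every $\Phi_j$ is concave and $L$-Lipschitz in that norm, where $L=2(k+1)$.

*Lemma 1:* The slopes can be chosen so that there are $\varphi_1,\dots,\varphi_M\in\Phi_0$ and $0<\gamma\le1$ with
$$\max\varphi_i\ge\gamma\quad\text{for all }i,\qquad \max\min(\varphi_i,\varphi_{i'})\le-\gamma\quad\text{for all }i\ne i'.$$
The maxima are over $[-1,1]$. The slopes and $\gamma$ are rational numbers of $2^{O(k)}$ bits.

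*Proof:* All planar sets below are subsets of the half-plane $h\ge0$. Call such a set $C$ *available at level $j$* if it lies in $\{g_1>0\}$ or in $\{g_2>0\}$, and some $\varphi\in\Phi_j$ satisfies
$$\varphi(w)>0\iff\pi_j(w)\in C\qquad(w\in B_j).$$
The sets $C_{ii'}=\{g_i>0,\ g_{i'}>0\}$ are available at level $k$. The sets available at a given level are closed under intersection.

If $C$ is available at level $j\ge1$, then
$$\{p:\ p+t(a_j,1)\in C\text{ for some }t\ge0\}$$
is available at level $j-1$. The function $\varphi^\downarrow$ represents it, since $t\le10$ is automatic by (b). It still lies in $\{g_1>0\}$ or $\{g_2>0\}$, because $g_1$ and $g_2$ decrease in the direction $(a_j,1)$.

We choose the slopes in the order $a_k,a_{k-1},\dots$, in $73+\tau$ *rounds*. A round with parameter $\alpha$ uses the two slopes $\alpha$ and $-\alpha$. If $k$ is odd, we use the very first slope twice, which has no further effect. A round replaces an available set $C$ by its *shadow*
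$$C^\alpha=\{p:\ p+(u,t)\in C\text{ for some }t\ge0,\ |u|\le\alpha t\}.$$
For $\alpha\le\alpha'$ we have $(C^\alpha)^{\alpha'}=C^{\alpha'}$.

Our triangles stand on the line $h=0$, and exclude their two upper sides. The shadow of a triangle with base $(l,r)$ and apex $(\xi^*,h^*)$ is the triangle with the same apex and base
$$\big(\min(l,\xi^*-\alpha h^*),\ \max(r,\xi^*+\alpha h^*)\big).\tag{1}$$
We write
$$W_\beta(l,r)=\{(\xi,h):\ l+\beta h<\xi<r-\beta h\}.$$

*The first 73 rounds.* Use the increasing parameters
$$\alpha_i=\frac{180+i}{396-i}\qquad(i=-36,\dots,36),$$
which run from $1/3$ to $3/5$. The triangle $C_{12}=\{|\xi|<1-h\}$ is its own shadow, so it remains available. After the round with parameter $\alpha_i$, the set $C_{13}^{\alpha_i}$ is available. Its part with $h\le2$ is given by $\xi<-1+\alpha_i(2-h)$.

The intersection of these two sets is the triangle with base $(-1,2\alpha_i-1)$ and apex $(h_i-1,h_i)$, where
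$$h_i=\frac{2\alpha_i}{1+\alpha_i}=\frac{180+i}{288}.$$
By (1), at the end of the 73 rounds this triangle has left endpoint $-1$ and right endpoint $h_i-1+\frac35h_i=i/180$. Thus the sets
$$\{h-1<\xi<i/180-3h/5\}\qquad(|i|\le36)$$
are all available at that time. By symmetry, using $C_{23}$, so are the sets
$$\{i/180+3h/5<\xi<1-h\}\qquad(|i|\le36).$$
Intersecting one of each kind gives $W_{3/5}(i/180,j/180)$ for all $-36\le i<j\le36$, since these triangles lie inside $C_{12}$.

*The remaining rounds.* Put
$$q_m=6\cdot2^{2^m},\qquad \beta_0=\frac35,\qquad \sigma_0=\frac1{180},$$
$$\beta_{m+1}=\beta_m\Big(1+\frac2{q_m}\Big),\qquad \sigma_{m+1}=\frac{\sigma_m}{q_m}.$$
Round $73+m$ has parameter $\beta_m$. These parameters are admissible, since $\sum_{m\ge0}2^{-2^m}<5/6$ gives $\beta_m<\frac35e^{5/18}<\frac45$.

We claim that after round $73+m$, the triangle $W_{\beta_m}(i\sigma_m,j\sigma_m)$ is available for all integers $-3q_m\le i<j\le3q_m$. The case $m=0$ was just proved. Assume the claim for $m$, write $q=q_m$, and note that $3q_{m+1}=q^2/2$.

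By (1), the next round extends each base at both ends by $1/q$ of its length. With $u=j-i$, it produces
$$W_{\beta_{m+1}}\big((qi-u)\sigma_{m+1},\ (qj+u)\sigma_{m+1}\big).$$
Given an integer $J$ with $|J|\le q^2/2$, write $J=qj+u$ with $q\le u<2q$, and put $i=j-u$. Then $j\le q/2$ and $i>-q/2-2-2q\ge-3q$, so the pair $(i,j)$ is allowed. Moreover,
$$qi-u=J-(q+2)u\le-q^2/2.$$
In units of $\sigma_{m+1}$, we thus have an available triangle with right endpoint $J$ and left endpoint at most $-q^2/2$. Symmetrically, for every integer $I$ with $|I|\le q^2/2$, we have one with left endpoint $I$ and right endpoint at least $q^2/2$. For $I<J$ their intersection has base $(I,J)$. This proves the claim.

*The intervals.* After the last round we are at level 0, where $\pi_0(w_0)=(w_0,0)$. The $M=3q_\tau$ intervals
$$(2i\sigma_\tau,(2i+1)\sigma_\tau),\qquad -M/2\le i<M/2,$$
lie in $[-1/5,1/5]$ and have pairwise disjoint closures. Each is the set where some member of $\Phi_0$ is positive. Call these members $\varphi_1,\dots,\varphi_M$. By concavity, each is negative outside the closure of its interval. So every $\max\varphi_i$ is positive, and every $\max\min(\varphi_i,\varphi_{i'})$ is negative. Let $\gamma$ be the least of 1 and the absolute values of these numbers.

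The slopes have $2^{O(k)}$ bits. Each $\varphi_i$ is given by a formula of depth $O(k)$ in binary minimum and $\downarrow$. Give each occurrence of $\downarrow$ its own variable. Each of the maxima above then becomes the value of a rational linear program of size $2^{O(k)}$. A finite optimum of a rational linear program has size polynomial in that of the program [12]. Hence $\gamma$ has $2^{O(k)}$ bits. ■

### D. Features at widely separated scales

Fix the slopes and $\gamma$ from Lemma 1, and set
$$\rho=\frac{\gamma}{(2k+3)L},\qquad \epsilon=\frac{\rho}{20M}.$$
For a point $s=(s_0,\dots,s_k)$ carrying a real weight $c_s$, define
$$D_j(w,s)=c_s+\sum_{i=0}^j\epsilon^{2i}(w_i-s_i)^2.$$
For most $w$, minimizing $D_k(w,s)$ first fixes $s_0$ up to a small error, then $s_1$, and so on. The next lemma uses this to carry information through the projections and intersections of Section IV-C.

*Lemma 2:* Let $S$ be a nonempty finite family of weighted points of $B_k$. Suppose that for every basic function $f$ and every $w\in B_k$ with $f(w)>0$, some $s\in S$ satisfies
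$$f(s)\ge-L\rho,\qquad D_k(w,s)\le\min_{s'\in S}D_k(w,s')+\epsilon^{2k+2}.\tag{2}$$
Then $|S|\ge M$.

*Proof:* Suppose $|S|<M$. For $w\in B_j$, define the nonempty set of *candidates*
$$S_j(w)=\Big\{s\in S:\ D_j(w,s)\le\min_{s'\in S}D_j(w,s')+200\epsilon^{2j+2}\Big\}.$$
The last term of $D_j$ lies between 0 and $100\epsilon^{2j}$, and $100\epsilon^{2j}+200\epsilon^{2j+2}\le200\epsilon^{2j}$. Therefore, for $j\ge1$,
$$S_j(w,t)\subseteq S_{j-1}(w)\qquad(w\in B_{j-1},\ 0\le t\le10).\tag{3}$$

Call $w\in B_j$ *regular* if any two members of $S_j(w)$ differ by at most $\rho$ in each of the coordinates $0,\dots,j$.

*Regular points can be extended.* Let $w\in B_{j-1}$ be regular, or let $j=0$ and let $w$ be empty. We show that within $\rho$ of any value in the range of coordinate $j$, there is a $t$ for which $(w,t)$ is regular. By (3), only coordinate $j$ needs attention.

If $|s_j-s'_j|>\rho$, then $D_j((w,t),s)-D_j((w,t),s')$ is affine in $t$, with slope exceeding $2\epsilon^{2j}\rho$ in absolute value. The values of $t$ for which both points are candidates therefore lie in an interval of length at most $200\epsilon^2/\rho$. There are fewer than $M^2/2$ pairs, so these intervals have total length at most $100M^2\epsilon^2/\rho=\rho/4$. They cannot cover an interval of length $\rho$, which proves the assertion.

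*Candidates nearly satisfy every derived inequality.* Put $e_j=2(k-j+1)L\rho$. A function in $\Phi_j$ is evaluated at $s\in S$ using the coordinates $0,\dots,j$. We prove the following by downward induction on $j$.

> If $\varphi\in\Phi_j$, the point $w\in B_j$ is regular, and $\varphi(w)\ge e_j$, then $\varphi(s)\ge-e_j$ for every $s\in S_j(w)$.

Because the conclusion concerns every candidate, the statement for two functions implies the statement for their minimum.

For $j=k$, it thus suffices to treat a basic function $f$. Condition (2) supplies one candidate with $f(s)\ge-L\rho$. Regularity and the Lipschitz bound give $f\ge-2L\rho=-e_k$ at all candidates.

For the inductive step, it suffices to treat $\varphi^\downarrow$ with $\varphi\in\Phi_j$. Let $w\in B_{j-1}$ be regular, with $\varphi^\downarrow(w)\ge e_{j-1}$. Choose $t$ within $\rho$ of a maximizer of $\varphi(w,\cdot)$ so that $(w,t)$ is regular. Then
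$$\varphi(w,t)\ge e_{j-1}-L\rho\ge e_j.$$
Take any $s\in S_j(w,t)$. Since $s_j\in[0,10]$, the inductive hypothesis gives
$$\varphi^\downarrow(s)\ge\varphi(s)\ge-e_j.$$
By (3), $s$ belongs to $S_{j-1}(w)$. Regularity of $w$ now gives $\varphi^\downarrow\ge-e_j-L\rho\ge-e_{j-1}$ at every member of $S_{j-1}(w)$. This completes the induction.

*Counting.* For each function $\varphi_i$ of Lemma 1, choose a regular $w_0$ within $\rho$ of a maximizer. Then $\varphi_i(w_0)\ge\gamma-L\rho=e_0$. Hence some $s\in S$ has $\varphi_i(s_0)\ge-e_0>-\gamma$. By Lemma 1, no $s$ can do this for two different indices $i$. Thus $|S|\ge M$, a contradiction. ■

### E. Three inequalities

It remains to build a concept for which legality enforces (2). We give each inequality one private feature. That feature cannot be negative, and this confines the examples that violate the inequality.

*Theorem 3:* For every $d\ge150$, there is a convex concept in $[0,1]^d$, defined by three inequalities with rational coefficients of $2^{O(d)}$ bits, with the following properties.

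1. Four unrestricted examples teach it.
2. Some finite set of legal examples teaches it.
3. Every set of legal examples that teaches it has at least $18\cdot2^{2^{\lfloor d/2\rfloor-75}}$ members.

*Proof:* Take $k=d-4$, so that the bound in part 3 is $M$. Name the features $x_0,\dots,x_k,z_1,z_2,z_3$, and introduce the coordinates
$$w_0=2x_0-1,\qquad w_j=2x_j/\epsilon^j\quad(1\le j\le k).$$
These coordinates are only notation. Distance is still Euclidean in the original features. With $\delta=\epsilon^{2k+2}/(320d)$, the concept is
$$\ell_i=z_i-\delta g_i(w)\ge0\qquad(i=1,2,3).\tag{4}$$
Lemma 1 gives the bound on the coefficients. The point with $w=0$ and $z=(2\delta,2\delta,2\delta)$ is a positive point of $X$, so $P\cap X$ has nonempty interior. Part 1 is Observation 1.

On $B_k$ we have $|g_i|\le20d$. Let $(i,i',i'')$ be an ordering of $1,2,3$. Suppose $w$ is interior to $B_k$ and $g_i(w),g_{i'}(w)>0$. By (a), $g_{i''}(w)<0$. Hence every point with this $w$ and with
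$$z_i=\delta g_i(w),\qquad z_{i'}=\delta g_{i'}(w),\qquad 0<z_{i''}<1\tag{5}$$
lies in $F_i\cap F_{i'}\cap\operatorname{int}X$. Increasing $z_{i'}$ or $z_i$ slightly shows that it lies in the closures of both $E_i$ and $E_{i'}$.

Such a $w$ exists for each pair. For $\{1,2\}$, perturb $w=0$. For $\{1,3\}$ or $\{2,3\}$, perturb the point whose only nonzero coordinate is $w_j=11/5$, where $a_j=-3/5$ or $3/5$, respectively. On the other hand, $F_1\cap F_2\cap F_3$ is empty by (a), since all $z_i$ are nonnegative on $X$. Theorem 2 now gives part 2.

For part 3, let $T$ be a set of legal examples that teaches (4). For $s\in T$, write $s_0,\dots,s_k$ for its $w$-coordinates and $z(s)$ for its last three features. Give it the weight $c_s=4|z(s)|^2$. Four times the squared distance from the point $(w,z)$ to $s$ is
$$D_k(w,s)-8\langle z,z(s)\rangle+4|z|^2.\tag{6}$$
Let $S$ consist of the examples whose $w$-coordinates lie in $B_k$. We verify the hypothesis of Lemma 2.

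Let $f=\min(g_i,g_{i'})$ be basic, with the indices ordered so that $i\in\{1,2\}$, and let $w\in B_k$ satisfy $f(w)>0$. Let $x^*$ be the point with this $w$ and with
$$z^*_i=\delta g_i(w),\qquad z^*_{i'}=\delta g_{i'}(w),\qquad z^*_{i''}=0.$$
The points of the form (5), as their $w$-coordinates and $z_{i''}$ vary, make up a relatively open subset of the flat $R=H_i\cap H_{i'}$. Its closure contains $x^*$. We can therefore approach $x^*$ by such points while avoiding every bisector of two examples that does not contain $R$.

By Observation 2, each approaching point has nearest examples $s,s'$ with $\ell_i(s)<0$ and $\ell_{i'}(s')<0$. Passing to a subsequence, we may assume that $s$ and $s'$ are fixed. Both are then nearest to $x^*$. Either they coincide or their bisector contains $R$. In both cases their difference is orthogonal to $R$.

We now use legality. Since $z_i(s)\ge0$ and $z_{i'}(s')\ge0$, the definition of $\ell_i$ and $\ell_{i'}$ gives
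$$g_i(s)>0,\qquad g_{i'}(s')>0.$$
Because $i\in\{1,2\}$ and $s$ is legal, (b) shows that $s\in S$.

One direction along $R$ increases $w_j$ by 1, changes each of $z_i,z_{i'}$ by at most $2\delta$, and leaves the other coordinates fixed. Orthogonality to this direction gives
$$\frac{\epsilon^{2j}}4|s_j-s'_j|\le4\delta.$$
Hence $|s_j-s'_j|\le16\delta\epsilon^{-2k}\le\rho$ for every $j$. It follows that $g_{i'}(s)\ge-L\rho$, and so $f(s)\ge-L\rho$.

Finally, $s$ is nearest to $x^*$. For every $u\in T$, we have $\langle z^*,z(u)\rangle\ge0$, so (6) gives
$$D_k(w,s)\le D_k(w,u)+8\langle z^*,z(s)\rangle\le D_k(w,u)+320d\,\delta.$$
The last term equals $\epsilon^{2k+2}$, so (2) holds. Taking $f=f_{12}$ and $w=0$ also shows that $S$ is nonempty. Lemma 2 yields $|T|\ge|S|\ge M$. ■

The concept (4) has a description of $b\le2^{O(d)}$ bits. For large $d$, its sample complexity is therefore at least $2^{b^c}$, where $c>0$ is an absolute constant. Thus no bound polynomial in the description length holds either.

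## V. Editing three convex classes

In nearest-neighbor editing [13], the stored examples must be selected from the data to be classified. Consider the version in which the data fill out disjoint compact convex classes. A finite subset of their union is *consistent* if, for every point of every class, the nearest stored examples belong to that class.

A sufficiently fine net of each class is always consistent. For two classes, two examples suffice in any dimension, because the bisector of a closest pair strictly separates the classes. Here, too, the difficulty begins at three.

*Theorem 4:* For every $d\ge147$, there are three pairwise disjoint convex polytopes in $\mathbb R^d$, each with at most $d+3$ facets, for which every consistent subset has at least $18\cdot2^{2^{\lfloor(d-1)/2\rfloor-73}}$ members.

*Proof:* Take $k=d-1$, and define $w$ from $x_0,\dots,x_k$ as in Theorem 3. For each basic function $f$, form the class
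$$\{x:\ -1\le w_0\le1,\ \ w_1,\dots,w_k\ge0,\ \ f(w)\ge0\}.$$
It is defined by $k+4=d+3$ linear inequalities. The classes are disjoint by (a), and their $w$-coordinates lie in $B_k$ by (b). With all weights zero, $D_k$ is four times squared Euclidean distance. A consistent subset therefore satisfies (2), and Lemma 2 applies. ■

## VI. Conclusion

The ease of teaching convex concepts to the NN algorithm depends on the freedom to place examples outside the feature domain. Without that freedom, two inequalities remain easy, but three can be doubly exponentially hard. Table I compares the two settings.

TABLE I
Examples needed for exact learning of the hardest concept in each class.

| Convex concept in $[0,1]^d$ | Unrestricted examples [1] | Legal examples |
|---|---|---|
| One inequality | 2 | 2 |
| Two inequalities | 3 | 4 |
| Three inequalities, $d\ge150$ | 4 | at least $18\cdot2^{2^{\lfloor d/2\rfloor-75}}$ |

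We have not optimized the constants, and we do not prove a matching upper bound. The hard concept has coefficients of very different magnitudes, and its negative class has very small volume. The result therefore gives no lower bound for learning to constant accuracy under the uniform distribution. A natural next question is how many legal examples three inequalities can require when their coefficients are integers of size polynomial in $d$.
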